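# Explorative Navigation with Bounded Memory: When Repeated Greedy Selection Forgets

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies a mobile sensor network that stores $m$ raw measurements of a static Gaussian process on a finite region and repeatedly reselects them with the informative vector machine (IVM). We ask whether the losses from reselection accumulate over an unlimited run. Without navigation they can. For the radial basis kernel with small noise and random tie-breaking, we give grids that $m$ measurements cover accurately, but on which uniform sampling almost surely returns the largest variance to near its prior value infinitely often. We then analyze navigation. Suppose that at most $b$ measurements are discarded between consecutive measurements at a point of largest variance, and that the best $m$ measurements achieve a variance well below the noise variance. For every kernel, after an explicit transient, the largest variance is within a factor $O(b)$ of the optimum on average and $O(b\log(2+\gamma))$ at all times, where $\gamma$ is twice the maximum information gain. For each $b\ge2$, there are kernels and initial memories from which the variance rises by a factor of order $b\log m/(\log\log m)^2$. This matches the corresponding upper bound up to the factor $(\log\log m)^2$.**

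## I. Introduction

A mobile sensor network can collect measurements indefinitely, but it can store only a bounded number of them. Oh, Xu, and Choi [1] proposed to keep $m$ raw measurements, to reselect them periodically with the IVM [2], and to steer the agents toward the largest predicted variance of the resulting Gaussian process. Their simulations suggest that this loop maintains a good estimate. Their theorems concern a single truncation of the data.

The IVM discards a measurement only when the retained ones predict it well. But those measurements may be discarded in turn. Can many harmless updates add up to a harmful one, and does navigation prevent this?

To our knowledge, existing analyses do not answer this question. Maximum variance sampling without discarding goes back to Wynn [4]. Its standard guarantee for Gaussian processes is a variance of order $\gamma_m/m$ after $m$ measurements, where $\gamma_m$ is proportional to the maximum information gain [5], [6]. This bound can exceed the optimum by a factor of order $\log m$. Variance guarantees for planned sensing paths are given in [7].

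Exchange algorithms for optimal design [8] do discard, but accept only exchanges that improve the objective. An IVM update need not improve the determinant or the largest variance. Greedy selection has guarantees for one round of merging [9]. Its repeated use is known as tournament pivoting, where the bounds of [10] deteriorate exponentially with the number of successive selections. Other methods store processed or weighted summaries [11], [12], or remove data by a different criterion [13].

In this paper, we first show that the variance at every discarded location is at most 64 times the best achievable maximum variance, under a mild condition on the noise (Theorem 1). In particular, maximum variance sampling is within a constant factor of the best design for every kernel satisfying that condition. We then prove bounds for the whole loop that do not depend on the length of the run (Theorems 2 and 3). They allow any initial memory, any tie-breaking, and arbitrary measurements on the way to each target. The comparison with the optimum requires the optimal variance to be well below the noise variance. Finally, we show that the IVM can forget without navigation, and that a nearly logarithmic overshoot can occur with it (Theorems 4 and 5).

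Two ideas are borrowed. Counting greedy steps in phases follows Khachiyan's analysis of ellipsoidal rounding [14]. The harmonic recursion in Section III and the halving schedule in Section IV come from cup games [15], [16]. We bring that recursion to Gaussian processes by comparing the network with a copy of itself that stops discarding.

## II. Gaussian Process Approximation by Greedy Selection

### A. Gaussian Processes

Let $\mathcal D$ be a finite region, such as a grid, and let $z$ be a zero-mean Gaussian process on $\mathcal D$ with a nonzero covariance function $\mathcal K$. Measurements have independent Gaussian noise of variance $\sigma_w^2>0$. The predicted variance depends only on locations, so we identify a measurement with its location. All sets are multisets, and unions count multiplicity.

Choose vectors $\phi(x)$ with $\mathcal K(x,x')=\sigma_w^2\phi(x)^T\phi(x')$. For a set $A$ of measurements, define

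$$M_A=I+\sum_{x\in A}\phi(x)\phi(x)^T,\qquad u_A(x)=\phi(x)^TM_A^{-1}\phi(x),\qquad F(A)=\log\det M_A .$$

The predicted variance at $x$ is $\sigma_w^2u_A(x)$ [3], and $F(A)/2$ is the information gain. Except in Section IV-A, "variance" means $u_A$. Let

$$U(A)=\max_{x\in\mathcal D}u_A(x),\qquad U^*=\min_{|A|=m}U(A),\qquad \rho=U(\emptyset),\qquad \gamma_k=\max_{|A|\le k}F(A).$$

Thus $U^*$ is the best maximum variance attainable with $m$ measurements, and $\rho$ is the signal-to-noise ratio. Adding measurements never increases a variance. We use three further facts:

$$F(A\cup\{x\})-F(A)=\log(1+u_A(x)), \tag{1}$$

$$U(A)\le e^{F(B)-F(A)}\,U(B)\quad\text{if }A\subseteq B, \tag{2}$$

$$\sum_{x\in A}u_A(x)=\operatorname{tr}(I-M_A^{-1})\le(|A|+m)U^*. \tag{3}$$

The first is the matrix determinant lemma. The second holds because the eigenvalues of $M_A^{-1/2}M_BM_A^{-1/2}$ are at least one and have product $e^{F(B)-F(A)}$. For the third, add an optimal design to $A$. This does not decrease the trace, and each of the $|A|+m$ resulting terms is at most $U^*$.

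### B. Variance at a Discarded Measurement

The IVM starts from the empty set and repeatedly selects the remaining measurement of largest variance, stopping after $m$ selections. Ties are broken arbitrarily unless stated otherwise.

Write $S_k=\{x_1,\dots,x_k\}$. We call $x_1,\dots,x_{m+1}$ a *greedy sequence* if

$$\pi_k:=u_{S_{k-1}}(x_k)\ge u_{S_{k-1}}(x_l)\qquad\text{for all }l\ge k .$$

The *pivots* $\pi_k$ are nonincreasing. Let $\tau_m$ be the largest value of $\pi_{m+1}$ over all greedy sequences in $\mathcal D$. Every measurement discarded by the IVM has variance at most $\tau_m$ given the retained ones. Hence, by (1), an update that discards $k$ measurements lowers $F$ by at most $k\log(1+\tau_m)$.

Equation (1) also gives the usual bound $\log(1+\tau_m)\le\gamma_{m+1}/(m+1)$. The next theorem compares $\tau_m$ with the optimum instead. Put $\ell=\lceil\log_2\log_2\max(\rho,2)\rceil$.

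*Theorem 1:* If $32\,\ell\,U^*\le1$, then $\tau_m\le64\,U^*$.

*Proof:* For $\mu\ge0$ and $0<c\le1$,

$$\log(1+\mu)\le c\mu+\frac{\mu}{1+\mu}\log\frac1c . \tag{4}$$

Indeed, with $y=\mu/(1+\mu)$, the difference $\log(1+\mu)-\log(1+c\mu)$ equals $-\log(1-(1-c)y)$. This function is convex in $y$, with values $0$ and $\log(1/c)$ at $y=0$ and $y=1$.

Take a greedy sequence with last pivot $\tau_m>0$, and put $d_0=(2m+1)U^*$. Suppose that $\pi_{k+1},\dots,\pi_{k+L}$ lie in $(P',P]$. Let $\mu_j$ be the eigenvalues of

$$M_{S_k}^{-1/2}(M_{S_{k+L}}-M_{S_k})M_{S_k}^{-1/2}.$$

By (1), the greedy property, and (3), respectively,

$$\sum_j\log(1+\mu_j)\ge L\log(1+P'),\qquad \sum_j\mu_j\le LP,\qquad \sum_j\frac{\mu_j}{1+\mu_j}=\sum_{i=k+1}^{k+L}u_{S_{k+L}}(x_i)\le d_0 .$$

Summing (4), we get

$$L\,\bigl(\log(1+P')-cP\bigr)\le d_0\log(1/c). \tag{5}$$

First take $P\le2$, $P'=P/2$, and $c=1/5$. Since $\log(1+P/2)\ge(P/2)\log2$, inequality (5) gives $L\le11d_0/P$. Summing over those $P\in\{2,1,1/2,\dots\}$ with $P\ge\tau_m$ shows that at most $22d_0/\tau_m$ pivots are at most $2$.

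Next take $P=2^{2^j}$ for $1\le j\le\ell$, $P'=\sqrt P$, and $c=1/(4P)$. Since $1+\sqrt P\ge2P^{1/4}$, we have $\log(1+\sqrt P)-\frac14\ge\frac14\log(4P)$, and so $L\le4d_0$. These intervals contain all pivots above $2$. Therefore

$$m+1\le22d_0/\tau_m+4\ell d_0 .$$

Using $d_0\le2(m+1)U^*$ gives $1\le44U^*/\tau_m+1/4$, which proves the claim. ■

*Corollary 1:* Under the assumption of Theorem 1, $m$ steps of maximum variance sampling over $\mathcal D$ give a design $A$ with $U^*\le U(A)\le\tau_m\le64U^*$.

This follows because the first $m+1$ sampled locations form a greedy sequence whose last pivot is $U(A)$.

## III. Explorative Navigation with Repeated Selection

### A. Explorative Runs

The set held by the network changes in two ways. An *insertion* adds a measurement. An *update* runs the IVM, keeps $m$ measurements, and discards the rest. An insertion is *explorative* if its location maximizes the variance given the measurements held just before it.

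A *round* begins with an explorative insertion and ends just before the next round begins. We call a run *$b$-explorative* if it is divided into rounds $t=0,1,\dots$, at most $b$ measurements are discarded in each round, and at most $m+b$ are ever held.

**Algorithm 1** One Round of a $b$-Explorative Run

1. Take a measurement at a location of largest variance.
2. Take any further measurements, at arbitrary locations, holding at most $m+b$.
3. During step 2, apply any number of IVM updates that together discard at most $b$ measurements.

The method of [1] produces such a run whenever the agents reach their current target regularly. If they collect at most $k$ measurements per trip and update after every $t_s$ measurements, one can take $b=k+t_s$. We assume that the targets are reached and do not analyze the control law.

Let $C_t$ be the set held at the start of round $t$. Define

$$W_t=U(C_t),\qquad w_t=\log(1+W_t),\qquad \beta=b\log(1+\tau_m),\qquad \gamma=\gamma_{m+b}.$$

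Let $V_t$ be the largest value of $U$ over all sets held during round $t$, including $C_t$ and $C_{t+1}$. The updates of one round lower $F$ by at most $\beta$ in total.

### B. Bounds for an Unlimited Run

The determinant gives a bound on time averages, but does not by itself rule out a large peak. Inequality (8) below supplies what is missing. It says that no moment can be much better than the average of any stretch that immediately follows it.

*Lemma 1:* Every $b$-explorative run satisfies, for $s\ge0$ and $n\ge1$,

$$W_{s+1}\le V_s\le e^\beta W_s, \tag{6}$$

$$\frac1n\sum_{k=s}^{s+n-1}w_k\le\beta+\frac\gamma n, \tag{7}$$

$$\frac1n\sum_{k=s+1}^{s+n}w_k\le w_s+\beta . \tag{8}$$

*Proof:* By (1), $F(C_{k+1})-F(C_k)\ge w_k-\beta$. Summing and using $0\le F\le\gamma$ proves (7).

Now consider a second network that starts from $C_s$, receives the same insertions, and never discards. Let $\hat C$ be its set, let $C$ be the set actually held, and put $\Delta=F(\hat C)-F(C)$. Initially $\Delta=0$. At all times $C\subseteq\hat C$ and $C_s\subseteq\hat C$, so (2) gives

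$$U(C)\le e^\Delta W_s . \tag{9}$$

An insertion at $x$ changes $\Delta$ by

$$\log(1+u_{\hat C}(x))-\log(1+u_C(x))\le0 .$$

For the insertion that begins round $k$, this change is at most $w_s-w_k$, because $u_{\hat C}(x)\le W_s$ and $u_C(x)=W_k$. The updates of a round raise $\Delta$ by at most $\beta$.

In particular, $\Delta\le\beta$ throughout round $s$, and (6) follows from (9). At the start of round $s+n$,

$$\Delta\le n(w_s+\beta)-\sum_{k=s}^{s+n-1}w_k .$$

Since $\Delta\ge0$, inequality (9) also gives $w_{s+n}-w_s\le\Delta$. Combining these two bounds proves (8). ■

*Theorem 2:* For every kernel and noise level, every $b$-explorative run, and all $n\ge1$ and $t\ge n-1$,

$$\log(1+W_t)\le\beta\sum_{k=1}^n\frac1k+\frac\gamma n .$$

*Proof:* Fix $t$, and let $\bar w_n$ be the average of $w_{t-n+1},\dots,w_t$. For $n\le t$, inequality (8) gives $w_{t-n}\ge\bar w_n-\beta$. Hence

$$\bar w_{n+1}=\frac{n\bar w_n+w_{t-n}}{n+1}\ge\bar w_n-\frac{\beta}{n+1}. \tag{10}$$

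Iterate (10) from $\bar w_1=w_t$, and bound $\bar w_n$ by (7). ■

The bound does not involve $t$, the initial memory, or the tie-breaking rule. We now compare the run with the best design. Put

$$\epsilon=64\,b\,U^*,\qquad \Lambda=3+\log(2+\gamma),\qquad T_0=\lceil(1+\gamma)/\epsilon\rceil .$$

*Theorem 3:* Suppose that $32\,\ell\,U^*\le1$ and $\epsilon\Lambda\le1$. Then every $b$-explorative run has the following properties.

1. $V_t\le5\Lambda\epsilon$ for all $t\ge T_0$.
2. The average of $V_t$ over any $n\ge T_0$ consecutive rounds with $t\ge T_0$ is at most $8\epsilon$.
3. $V_t\le8W_0+5\Lambda\epsilon$ for all $t\ge0$.

*Proof:* Theorem 1 gives $\beta\le\epsilon\le1/3$. Let $n_0=\lfloor1/\epsilon\rfloor$. Then $n_0\le T_0\le2(2+\gamma)n_0$.

Fix $t\ge n_0$. By (6), each of $W_{t-n_0+1},\dots,W_t$ is at least $V_t/e$. Together with (10), this gives

$$\log(1+V_t/e)\le\bar w_{n_0}\le\bar w_n+\epsilon\log\bigl(2(2+\gamma)\bigr) \tag{11}$$

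whenever $n_0\le n\le\min(t,T_0)$.

If $t\ge T_0$, take $n=T_0$. By (7), $\bar w_n\le2\epsilon$, so the right side of (11) is at most $\epsilon\Lambda\le1$. Hence $V_t\le e(e-1)\epsilon\Lambda\le5\epsilon\Lambda$, which is the first claim.

If $n_0\le t<T_0$, take $n=t$. By (8), $\bar w_n\le w_0+\epsilon$. Thus $1+V_t/e\le(1+W_0)e^{\epsilon\Lambda}$, and $V_t\le e^2W_0+5\epsilon\Lambda$. If $t<n_0$, then (6) gives $V_t\le eW_0$. This proves the third claim.

Finally, for $t\ge T_0$ we have $W_t\le5$, and therefore $W_t\le2.8\,w_t$ by concavity. By (6) and (7), the average in the second claim is at most $e^{1/3}\cdot2.8\cdot2\epsilon\le8\epsilon$. ■

*Length of the transient:* From (3) and the inequality $\log(1+\mu)\le(1+\log(1+\mu))\mu/(1+\mu)$, we obtain

$$\gamma_k\le(k+m)U^*\bigl(1+\log(1+k\rho)\bigr).$$

Also $U^*\ge\rho/(1+m\rho)$, because $M_A\preceq(1+m\rho)I$ when $|A|=m$. For $\rho\ge1$, the assumptions of Theorem 3 therefore imply $b\le m$ and $T_0=O(m\log(2m\rho)/b)$.

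*Radial basis kernel:* On a fixed bounded region of $\mathbb R^d$ with fixed noise, $\gamma_k=O((\log k)^{d+1})$ uniformly over grids [5]. Since $U^*\le\tau_m=O(\gamma_{m+1}/m)$, the assumptions of Theorem 3 hold for fixed $b$ and all large $m$. After the transient, the largest variance then stays within a factor $O(b\log\log m)$ of the optimum forever.

## IV. Worst-Case Examples

### A. Radial Basis Kernel Without Navigation

In this subsection, $\mathcal K(x,x')=\exp(-(x-x')^2/2)$ on the line, and variances are in their original units. As in the simulations of [1], the measurements are shuffled uniformly at random before each update. Ties go to the earliest measurement in the shuffled order.

We use one published fact [17, Ch. 12]. For each $s>0$ there is $\lambda(s)>0$ such that the kernel matrix of any finite set of points with pairwise distances at least $s$ has smallest eigenvalue at least $\lambda(s)$. We call such a set *$s$-separated*. Each of its points has variance at least $\lambda(s)$ given measurements at the others.

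*Theorem 4:* For every $\theta\in(0,1)$ there are $h,\delta,\sigma_0>0$ such that the following holds for all $0<\sigma_w\le\sigma_0$, all $b\ge1$, and all sufficiently large $m$. Let $\mathcal D=\delta\mathbb Z\cap[0,mh]$.

1. Some $m$ measurements give variance at most $\theta$ everywhere in $\mathcal D$.
2. Suppose that measurement locations are independent and uniform on $\mathcal D$, with an update after every $b$ insertions. From any initial memory of size $m$, almost surely the largest variance is at least $1-\theta$ after infinitely many updates.

*Proof:* Let $h=\sqrt\theta$. Choose $s$ such that $h/(2s)$ is an integer and $s^2\le\lambda(h/2)/4$. Choose $\delta$ such that $s/\delta$ is an integer and $\delta^2<\lambda(s)/2$. Put

$$\sigma_0^2=\min\{\theta/2,\ \lambda(h/2)/4,\ \lambda(s)/2\}.$$

A measurement at distance $r$ from $x$, used directly as an estimate of $z(x)$, has mean square error at most

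$$r^2+\sigma_w^2 . \tag{12}$$

Hence the locations $(i-\frac12)h$, $1\le i\le m$, prove the first claim.

The memory after each update is a finite Markov chain. We show that the state $A^\dagger=\{0,s,\dots,(m-1)s\}$ is reachable from every state, so that it is visited infinitely often almost surely.

Let $G=\{x_1,\dots,x_m\}$ be obtained by maximum variance sampling over $\mathcal D$. Suppose that the memory contains $x_1,\dots,x_k$, with $k<m$. With positive probability, the next batch contains $x_{k+1}$ and the shuffled order begins with $x_1,\dots,x_{k+1}$. The IVM then selects these first. Thus $G$ is reachable from every state.

We claim that $G$ is $s$-separated. Consider $2m$ grid points with spacing $h/2$. Conditioning on $G$ subtracts a matrix of rank at most $m$ from their covariance. The resulting covariance has trace at least $m\lambda(h/2)$, so one of its diagonal entries is at least $\lambda(h/2)/2$. Each point of $G$ therefore had at least this variance when it was sampled. By (12), any two points of $G$ have squared distance at least $\lambda(h/2)/4\ge s^2$.

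Next let $A$ and $A'$ be $s$-separated, where $A'$ is obtained by moving one point $x\in A$ to $x-\delta$. With positive probability, the batch consists of copies of $x-\delta$ and one of them comes first in the shuffled order. All prior variances are equal, so the IVM selects it first. From then on, $x$ and the other copies have variance less than $\lambda(s)$, by (12). The unselected points of $A'$ have variance at least $\lambda(s)$ as long as the selected set lies in $A'$. Hence the new memory is $A'$.

Move the points of $G$ to $0,s,2s,\dots$ in this way, starting with the leftmost. Separation is preserved, and the chain reaches $A^\dagger\subset[0,mh/2]$. The variance at $mh$ is then at least

$$1-m\,e^{-m^2h^2/4}/\lambda(s),$$

which exceeds $1-\theta$ for large $m$. ■

The waiting times in Theorem 4 may be very long. In addition, its optimal variance exceeds the noise variance, so the example lies outside the assumptions of Theorem 3. The next examples satisfy those assumptions.

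### B. Forgetting and Overshoot Below the Noise Level

*Theorem 5:* There is an absolute constant $c>0$ with the following property. Fix $b\ge2$. For each claim below, there are arbitrarily large $m$, kernels with $\rho=25$ satisfying both assumptions of Theorem 3, and initial memories $A_0$ of size $m$ for which the claim holds under every tie-breaking rule.

1. Some run that updates after every $b$ insertions, and is not required to explore, reaches $U\ge c\,(m/\log m)\,U(A_0)$.
2. Some $b$-explorative run reaches
$$U\ge c\,\frac{b\log m}{(\log\log m)^2}\,U(A_0).$$

No set can have $U$ greater than $(1+m\rho)U^*$, so the first loss is nearly the largest possible. Since $U^*\le U(A_0)$ and $\Lambda=O(\log m)$ here, the second claim matches the third bound of Theorem 3 up to a factor $O((\log\log m)^2)$.

We take $\sigma_w=1$ and identify locations with their feature vectors, so that $u_S(v)=v^TM_S^{-1}v$ is defined for every vector $v$. All vectors denoted by $\mathbf e$, $\mathbf g$, or $\mathbf f$ are orthonormal. Let $\eta=1/25$ and $q=1+\eta$, and let $N$ be a multiple of $b-1$. The region contains three types of locations.

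*Towers:* A tower of height $H$, with $q^H\le N/2$, has its own *axis* $\mathbf e$ and its own vectors $\mathbf g_1,\dots,\mathbf g_H$. Its layer $l$ consists of

$$\psi_l^\pm=a_l\mathbf e\pm\mathbf g_l,\qquad \kappa_l=5\mathbf g_l,\qquad\text{where}\quad a_l^2=\frac{\eta q^{l-1}}N=\eta\Bigl(\frac1N+\sum_{k<l}a_k^2\Bigr).$$

We call $\kappa_l$ the *key* of the layer. The initial memory contains $N$ copies of every $\psi_l^+$ and every $\psi_l^-$, and no keys.

*Fillers:* A filler is $\mathbf f/(2\sqrt N)$, with its own $\mathbf f$. The rest of the initial memory consists of distinct fillers. For a run of at most $T$ updates we use $bT+b+1$ of them, so more than $b$ are present at every update.

*Probes:* A probe is $v+\sqrt{15/N}\,\mathbf f$, with its own $\mathbf f$ and with $v$ in the span of the axes.

We call a filler or probe *fresh* if it has never been measured. Each *step* inserts one fresh filler or probe, then inserts $b-1$ scheduled measurements, and then updates. Towers are *erased* one at a time as follows. For $l=H,\dots,1$, we schedule $N$ copies of $\kappa_l$ and then $2N$ fresh fillers. Each layer takes $3N/(b-1)$ steps.

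*Lemma 2:* Only fillers and copies of $\psi_l^\pm$ from the layer being processed are discarded, and all those copies are gone when that layer is finished. Every location of a tower always has variance at most $(13+q^H)/N$. Before erasure of the tower begins, the bound is $13/N$.

*Proof:* Suppose that $S$ contains $k_\pm$ copies of $\psi_l^\pm$ and $k'$ copies of $\kappa_l$. Put $D_l=1+k_++k_-+25k'$. The row of $M_S$ indexed by $\mathbf g_l$ has diagonal entry $D_l$, entry $a_l(k_+-k_-)$ at $\mathbf e$, and no other nonzero entry. Block inversion gives

$$u_S(\psi_l^\pm)\ge\frac1{D_l},\qquad u_S(\kappa_l)\ge\frac{25}{D_l},\qquad u_S(\mathbf g_l)\le\frac1{D_l}+a_l^2u_S(\mathbf e), \tag{13}$$

$$u_S(\psi_l^+)-u_S(\psi_l^-)=-\frac{4a_l^2(k_+-k_-)}{D_l}\,u_S(\mathbf e). \tag{14}$$

During an update, an unselected filler has variance exactly $1/(4N)$. An unselected probe has variance at least $15/N$. By (13), an unselected key has variance at least $1/(2N)$, and so does an unselected $\psi_l^\pm$ in a layer without keys. These three types are therefore selected before any filler.

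At least one filler is retained, so these types are never discarded. For the same reason, each discarded measurement has variance at most $1/(4N)$ given the retained set. By (13), discarding a copy of $\psi_l^\pm$ leaves $D_l\ge4N$. Hence the held set always has $D_l\ge2N$.

Since $u_S(\mathbf e)\le1$, we get $u_S(\mathbf g_l)\le1/(2N)+a_l^2$. Thus the variance at $\kappa_l$ is at most $12.5/N+25a_l^2$, and that at $\psi_l^\pm$ is at most $1/N+4a_l^2$. Both are at most $(13+q^H)/N$. The initial copies of a tower give a diagonal precision matrix, with entries $1+2N$ at $\mathbf g_l$ and $1+2N\sum_la_l^2$ at $\mathbf e$. This gives the bound $13/N$.

It remains to show that the copies are removed. Suppose that all $N$ keys of layer $l$ are held. We claim that no copy of $\psi_l^\pm$ is selected while a filler remains unselected. Otherwise, let $S$ be the set selected before such a copy, and let $P\ge1/(4N)$ be its variance. Every unselected measurement has variance at most $P$.

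If a key of layer $l$ is unselected, then $25u_S(\mathbf g_l)\le P$. If all are selected, then $u_S(\mathbf g_l)\le1/(25N)$. In both cases,

$$u_S(\mathbf g_l)\le4P/25 . \tag{15}$$

Now consider a lower layer $k<l$, with $n_k$ selected copies. By (14), the numbers of selected copies of its two signs differ by at most one. After eliminating $\mathbf g_k$, these copies contribute precision at least

$$a_k^2\bigl(n_k-1/(1+n_k)\bigr)\ge a_k^2(n_k-1)$$

to the axis. Either $n_k=2N$, or (13) gives $1/(1+n_k)\le P$. In both cases $n_k\ge1/(2P)-1$. If $P\le1/8$, it follows that

$$\frac1{u_S(\mathbf e)}\ge1+\frac1{4P}\sum_{k<l}a_k^2\ge\frac1{4P}\Bigl(\frac1N+\sum_{k<l}a_k^2\Bigr)=\frac{a_l^2}{4\eta P}.$$

Hence $a_l^2u_S(\mathbf e)\le4P/25$. The same bound holds if $P>1/8$, because $a_l^2\le\eta/2$. Combining it with (15), the triangle inequality gives $\sqrt{u_S(\psi_l^\pm)}\le\frac45\sqrt P$, a contradiction.

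By induction, the copies from earlier processed layers are already gone. The copies of $\psi_l^\pm$ therefore come last in the greedy order. Each update discards $b$ of them, or all that remain, so $2N/(b-1)$ steps suffice. ■

*Proof of Theorem 5:* For the first claim, use one tower of height $H=\lfloor\log_q(N/2)\rfloor$ and no probes. Then $N\le m=O(N\log N)$ and $U(A_0)\le13/N$. After the tower is erased, no held measurement involves its axis. The variance at $\psi_H^+$ is then at least $a_H^2\ge1/55$. This gives the claimed ratio. The assumptions of Theorem 3 hold for large $N$, since $U^*\le13/N$ and $\Lambda=O(\log N)$.

For the second claim, let $J$ be large in terms of $b$, and put

$$n=2^J,\qquad N=(b-1)J^2,\qquad r=\lceil\log_q(bJ)\rceil,\qquad \xi=\frac{b-1}{24r},$$

$$R_j=1+(j-1)\xi,\qquad H_j=\lfloor\log_qR_j\rfloor\le r,\qquad T=\frac{3Nrn}{b-1},\qquad \alpha^2=\frac{2\xi}N=\frac n{4T}.$$

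At each *level* $j=1,\dots,J$, use $n$ towers of height $H_j$, with axes $\mathbf e_{j,1},\dots,\mathbf e_{j,n}$. For every choice of indices $i_j$ and signs $s_j$, include $T+1$ probes with

$$v=\alpha\sum_{j=1}^Js_j\mathbf e_{j,i_j}.$$

We say that such a probe *uses* these $J$ axes. Each step now begins with an explorative insertion. We verify inductively below that this insertion is always a fresh probe, so that Lemma 2 applies.

In phase $j$, choose the $n2^{-j}$ axes of level $j$ that have been used least by the probes measured so far, and erase their towers. The phase takes at most $2^{-j}T$ steps, so the whole run takes at most $T$.

Each chosen axis has been used at most $2T/n$ times before the phase. At most $2^{1-j}T$ steps remain from its start. Thus, at any later moment, some chosen axis has been used at most $4T/n=\alpha^{-2}$ times in total. Once its tower is erased, the diagonal entry of the precision matrix at that axis is at most $2$, and its variance is at least $1/2$.

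Choose such an axis at every completed level and average over the signs $s_j$. During phase $j$, some fresh probe then has variance at least

$$\frac{15}N+(j-1)\frac{\alpha^2}2=\frac{14+R_j}N . \tag{16}$$

By Lemma 2, this exceeds the variance of every tower location and every filler. So the maximizer is a probe.

It is also fresh. Suppose that a probe has been measured once. Let $y$ be the variance of its $v$ given the other held measurements, and put $p=15/N$. Its variance is $(y+p)/(1+y+p)$. A fresh probe with the same $v$ has the strictly larger variance $y+p-y^2/(1+y+p)$. This completes the induction. The run is $b$-explorative, with one round per step.

After phase $J$, the argument for (16) gives $U\ge J\xi/N$. Initially the precision matrix is diagonal, and an axis of level $j$ has variance at most $q^{-H_j}\le q/R_j$. Hence, for large $J$,

$$U(A_0)\le\frac{15}N+\frac{2q\xi}N\sum_{j=1}^J\frac1{R_j}\le\frac{15+2q\xi+2q\log R_J}N\le\frac{3\log J}N .$$

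Also $r\le26\log J$ and $2^J\le m\le4^J$. The ratio of the final to the initial variance is therefore at least a constant times $bJ/(\log J)^2$, as claimed. Finally, $\rho=25$, $\Lambda=O(J)$, and $bU^*=O(J^{-2}\log J)$, so both assumptions of Theorem 3 hold for large $J$. ■

## V. Conclusions

In this paper, we have shown that repeated IVM selection can lose nearly all information about a location, even when the memory is large enough to retain it. Regular measurements at a point of largest variance limit this loss uniformly in time. When the optimal variance is well below the noise variance, the network stays within a factor $O(b)$ of the best design on average and $O(b\log(2+\gamma))$ at all times after a transient. For $b\ge2$ and general kernels, the logarithmic overshoot from a good initial memory is real up to a factor $(\log\log m)^2$.

The constants have not been optimized, and the assumptions of Theorem 3 are not met at the memory sizes simulated in [1]. Only Lemma 1 and Theorem 2 cover that regime. We have not determined whether an unbounded overshoot occurs for $b=1$ or for the radial basis kernel under the assumptions of Theorem 3. Extending the analysis to time-varying fields is a natural next step.
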